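# On Hardness of Reading the Least Significant Bits of the Laplacian Mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

Mironov showed that the textbook floating-point Laplacian mechanism leaks its input, and used adaptively chosen queries to extract a database from it. We study how far this attack can be improved. Our model has an $n$-bit database, integer query values in $[0,K]$ with $K\ge n$, a $p$-bit uniform generator, correctly rounded $p$-bit arithmetic, and a noise scale $\lambda$ between $K^3$ and $2^p/K^2$. The theorems are asymptotic.

If $\lambda$ is a power of two, the side channel carries $C=1.775\ldots$ bits per answer. About $n/C$ answers to random linear queries determine the database, and adaptive queries cannot improve this rate. If $\lambda$ is three times a power of two, an eavesdropper recovers the database from $10n$ such answers in polynomial time.

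Our main result is that the leak can be complete and yet unreadable. Let the query weights be random integers below $W=n^{O(1)}$, and let $\lambda\ge K\sqrt{2^pW}$ be a power of two. An efficient attack succeeds with $O(n^2W)$ answers. Assuming hardness of learning with errors, no efficient attack predicts any given record of a random database with constant advantage from $o(W/(n^2\log^3W))$ answers.

## 1 Introduction

The Laplacian mechanism [DMNS06] protects a numerical query by adding noise to its value. Mironov [Mir12] observed that the usual sampler for this noise misses many floating-point numbers. An adversary can subtract a candidate value from a released answer and discard the candidate if the difference is one of the missing numbers. A heuristic analysis in [Mir12, Section 4.6] predicts that every answer discards a constant fraction of the wrong candidates, even when the noise is very large. Section 4.7 of that paper builds on this test to reconstruct a database.

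The reconstruction uses many answers, chooses its own queries, and enumerates all candidate values of each query. We ask how much of this is necessary. The choice of queries matters in particular, since an attack that does without it threatens answers that have already been published.

We consider an eavesdropper who sees answers to random linear queries with weights in $\{0,\dots,W-1\}$. In the model of Section 2 we obtain the following bounds on the number of answers needed for reconstruction.

| Scale $\lambda$ | Adversary | Number of answers | Theorem |
|---|---|---|---|
| $2^k$ | passive, unbounded | $(1+\gamma)n/C$ suffice | 1(a) |
| $2^k$ | adaptive, unbounded | $(1-\gamma)n/C$ do not | 1(b) |
| $3\cdot2^k$ | passive, efficient | $10n$ suffice | 2 |
| $2^k$ | passive, efficient | $O(n^2W)$ suffice | 3 |
| $2^k\ge K\sqrt{2^pW}$ | passive, efficient | $o(W/(n^2\log^3W))$ do not | 4 |

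Here $\gamma>0$ is any constant. The last two rows take $W$ polynomial in $n$, and the last assumes hardness of learning with errors (LWE).

For example, let $W=n^{100}$, which a precision of $O(\log n)$ bits can accommodate. After $0.57n$ answers only one database remains possible. Finding it from $n^{97}$ answers is as hard as LWE, and finding it from $O(n^{102})$ answers is easy. If the curator multiplies the noise scale by $3/4$, then $10n$ answers and Gaussian elimination are enough.

The same technique limits improvements to the enumeration of candidates. For a single repeated query and suitable $K$ and $\lambda$, $O(p)$ answers determine its value, but under LWE no algorithm finds that value in time polynomial in $p$ (Theorem 5).

These lower bounds do not make the textbook mechanism safe. An adversary who knows all records but one has only two candidates to test. Nor do they give a concrete security level for $p=53$.

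Section 2 fixes the model. Section 3 proves Mironov's heuristic in this model and computes the capacity of the side channel. Section 4 gives the two efficient attacks, and Section 5 the computational lower bounds. Earlier work is discussed in Section 6.

## 2 The Textbook Laplacian Mechanism

### 2.1 Floating-point numbers and sampling

Let $p\ge2$ be the precision and $N\triangleq2^p$. A nonzero *float* is a number $y=\pm\,\mathrm{sig}(y)\cdot\mathrm{ulp}(y)$, where $\mathrm{sig}(y)$ is an integer in $[N/2,N)$ and $\mathrm{ulp}(y)$ is a power of two. Powers of two include negative powers, and we ignore overflow and underflow.

The map $\mathrm{RN}$ rounds to the nearest float, with ties going to an even significand. We write $\oplus$ and $\otimes$ for rounded addition and multiplication, and $\|t\|$ for the distance from $t$ to the nearest integer.

On input $x$ the mechanism releases $x\oplus Y$, where
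$$Y\triangleq S\cdot\big(\lambda\otimes\mathrm{RN}(\ln(N/M))\big),$$
$S$ is a uniform sign, and $M$ is uniform on $\{1,\dots,N\}$. This is sampler (1) of [Mir12], with a correctly rounded logarithm and a uniform variate confined to multiples of $2^{-p}$. Every answer uses fresh noise. A value $x$ is *consistent* with an answer $z$ if $\Pr[x\oplus Y=z]>0$.

### 2.2 Queries and parameters

A database is a vector $s\in\{0,1\}^n$. A query is a function of $s$ with values in $\{0,\dots,K\}$. For $W\ge2$, a *$W$-random query* is $s\mapsto\langle q,s\rangle$, where $q$ is public and uniform on $\{0,\dots,W-1\}^n$. For these queries we set $K=nW$. The case $W=2$ gives random subset counts.

Unless stated otherwise, $n\to\infty$ and
$$K\ge n,\qquad K^3\le\lambda\le N/K^2. \tag{1}$$
Statements about running time also assume $p\le n^{O(1)}$.

In exact arithmetic, $m$ answers to $W$-random queries would be $(mW/\lambda)$-differentially private. In all our attacks on such queries this nominal budget is $O(1/K)$.

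We usually need the final addition to be exact. Call a nonzero float $y$ *safe* if $\mathrm{ulp}(y)\le1/2$ and $|y|$ is at distance more than $K+1$ from every power of two.

**Lemma 1.**

*(a) Let $y$ be safe and let $d$ be an integer with $|d|\le K$. Then $y+d$ is a float with the same sign and ulp as $y$, and $|y+d|$ is not a power of two. The only float $y'$ with $d\oplus y'=y$ is $y-d$.*

*(b) Let $\lambda$ be a power of two. With probability $1-O(K^{-2}\log K)$, the number $Y+d$ is a safe float for every integer $|d|\le K$. This remains true if $M$ is replaced by a uniform real in $(0,N]$.*

*Proof.* (a) Put $u=\mathrm{ulp}(y)$. Within distance $K+1$ of $y$, the floats are exactly the multiples of $u$, and $d$ is such a multiple. This gives the first claim. If $d\oplus y'=y$, then $|d+y'-y|\le u/2$. Thus $y'$ is within $K+1$ of $y$, so $d+y'-y$ is a multiple of $u$ and must be zero.

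(b) We have $|Y|=\mathrm{RN}(X)$ for $X=\lambda\ln(N/M)$. In both cases $\Pr[X>t]\le e^{-t/\lambda}$, and $X$ falls in a given interval of length $\ell$ with probability at most $\ell/\lambda+1/N$. The conclusion holds unless $X>\min(N/4,\lambda^2)$ or $X$ is within $2K+2$ of a power of two in $[1,2\lambda^2]$. These events have total probability $O(e^{-N/(4\lambda)}+K\lambda^{-1}\log\lambda)$. Now apply (1). □

### 2.3 Support of the noise

In this subsection $\lambda$ is a power of two, so multiplication by $\lambda$ is exact. Let $G(t)\triangleq Ne^{-t/\lambda}$. For a nonzero float $y$ define the interval
$$I(y)\triangleq\{G(t):\mathrm{RN}(t)=|y|\}\subset(0,N).$$
Its endpoints are irrational, so it does not matter whether they are included. Let $\rho(y)$ be its length and $w(y)$ the number of integers in it.

Let $Y^\circ$ be the *smooth noise*, obtained by replacing $M$ with a uniform real $V\in(0,N]$. This is an exact Laplacian variate rounded once. Then
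$$\Pr[Y=y]=\frac{w(y)}{2N},\qquad\Pr[Y^\circ=y]=\frac{\rho(y)}{2N}. \tag{2}$$

Write $t=|y|/\lambda$ and $u=\mathrm{ulp}(y)\le2|y|/N$. The mean value theorem gives $\rho(y)\le2te^{-t(1-1/N)}<1$, so $w(y)\in\{0,1\}$. If $y$ is safe, then $\rho(y)=2G(|y|)\sinh(u/(2\lambda))\ge(Nu/\lambda)e^{-t}$. Since $Nu$ is the first power of two above $|y|$, this reads
$$\rho(y)\ge r(t)\triangleq2^{\lfloor\log_2t\rfloor+1}e^{-t},\qquad\text{where}\quad te^{-t}<r(t)\le2/e. \tag{3}$$

Lemma 1(a) has two consequences. For safe $y$ with sign $S$ and an integer $|d|\le K$,
$$I(y+d)=e^{-Sd/\lambda}\,I(y). \tag{4}$$
For safe $z$ and $x\in\{0,\dots,K\}$,
$$\Pr[x\oplus Y=z]=\frac{w(z-x)}{2N}. \tag{5}$$

## 3 Capacity of the Side Channel

### 3.1 Analysis of one answer

The function $r$ is the density of the support computed in [Mir12, Section 4.6]. That analysis assumes that the support and its translates behave like independent sets. Part (b) of the next lemma proves this.

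**Lemma 2.** *Let $\lambda$ be a power of two. In place of (1), assume only $K=o(\lambda)$ and $\lambda=o(N)$. Fix a compact interval $J\subset(0,\infty)$ of positive length that contains no power of two.*

*(a) For each residue $c$,*
$$\Pr\big[|Y|/\lambda\in J,\ \mathrm{sig}(Y)\equiv c\ (\mathrm{mod}\ 4)\big]=\tfrac14\int_Je^{-t}\,dt+o(1).$$

*(b) Uniformly over integers $d$ with $1\le|d|\le K$,*
$$\Pr\big[|Y|/\lambda\in J,\ w(Y+d)=1\big]=\int_Jr(t)e^{-t}\,dt+o(1).$$

*Proof.* Take any sequence of admissible values of $d$. Changing the sign of $Y$ amounts to changing the sign of $d$, so we may condition on $S=1$.

The floats in $\lambda J$ share an ulp $u=\Theta(\lambda/N)$ and are eventually safe. Let $y=(4i+c)u$ range over those with significand congruent to $c$. There are $\Theta(N)$ of them. We claim that the triples
$$\big(y/\lambda,\ G(y)\bmod1,\ G(y+d)\bmod1\big)$$
become equidistributed in $J\times[0,1)^2$.

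By Weyl's criterion it suffices to show that $\sum_i\exp(2\pi\sqrt{-1}\,\varphi(i))=o(N)$. Here $y/\lambda$ ranges over any fixed subinterval of $J$, the integers $(h_1,h_2)\ne(0,0)$ are fixed, and
$$\varphi(i)=h_1G(y)+h_2G(y+d)=\kappa\,G((4i+c)u),\qquad\kappa=h_1+h_2e^{-d/\lambda}.$$
If $h_1+h_2\neq0$, then eventually $|\kappa|\ge1/2$. Otherwise $|\kappa|\ge|1-e^{-d/\lambda}|\ge1/(2\lambda)$. In both cases $|\kappa|=O(1)$ and $|\varphi''|=\Theta(|\kappa|/N)$.

Van der Corput's test [GK91, Theorem 2.2] bounds an exponential sum of length $H$ with $|\varphi''|=\Theta(\Lambda)$ by $O(H\Lambda^{1/2}+\Lambda^{-1/2})$. Our sum is therefore $O(\sqrt N+\sqrt{N\lambda})=o(N)$, which proves the claim.

Put $t=y/\lambda$. The endpoints of $I(y)$ are $G(y)\pm r(t)/2+o(1)$, and those of $I(y+d)$ are $G(y+d)\pm r(t)/2+o(1)$. Hence, near $t$, the limiting fraction of floats with $w(y)=1$ is $r(t)$ in each residue class. The limiting fraction with $w(y)=w(y+d)=1$ is $r(t)^2$.

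There are $\lambda/u=Ne^{-t}/r(t)$ floats per unit of $t$, and each float with $w(y)=1$ has conditional probability $1/N$. Integrating over $J$ gives both statements. □

### 3.2 The number of answers

Let $T$ be exponential with mean 1. Define
$$C\triangleq\mathbb E\log_2\frac1{r(T)}=\log_2e-1+\sum_{k\le0}\big(1-e^{-2^k}\big)-\sum_{k\ge1}e^{-2^k}=1.775\ldots$$

**Theorem 1.** *Assume (1), let $\lambda$ be a power of two, and fix $\gamma\in(0,1)$.*

*(a) Let $W\ge2$. For every $s$, with probability $1-o(1)$, no other database is consistent with the answers to $\lceil(1+\gamma)n/C\rceil$ independent $W$-random queries.*

*(b) Let $s$ be uniform. An adversary that makes at most $(1-\gamma)n/C$ adaptive queries with values in $\{0,\dots,K\}$ outputs $s$ with probability $o(1)$.*

*Proof.* Part (a) is a random coding argument, and part (b) counts typical transcripts.

(a) The function $\log_2(1/r)$ is positive, and continuous between powers of two. We can therefore fix finitely many disjoint intervals $J_\ell$ as in Lemma 2, and constants $r_\ell$ with $\max_{J_\ell}r<r_\ell<1$, such that
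$$\sum_\ell\Pr[T\in J_\ell]\log_2(1/r_\ell)>\frac C{1+\gamma/2}.$$

Say that answer $i$ has *type* $\ell(i)$ if $|Y_i|/\lambda\in J_{\ell(i)}$. Answers with no type are ignored. By Lemma 2(a) and Chebyshev's inequality, there is a constant $\gamma'>0$ such that, with probability $1-o(1)$,
$$\prod_ir_{\ell(i)}\le2^{-(1+\gamma')n}.$$
Condition on an assignment of types with this property. It has $\Omega(n)$ typed answers, and they are all safe.

Fix $s'$ at Hamming distance $h\ge1$ from $s$, and let $d_i=\langle q_i,s-s'\rangle$. Generate each weight by choosing a uniform pair of distinct values and then tossing a coin between them. Given the pairs, $d_i$ is a constant plus $h$ nonzero terms with independent uniform signs. By the Littlewood–Offord bound of Erdős [Erd45],
$$\Pr[d_i=0]\le\pi_h\triangleq2^{-h}\binom h{\lfloor h/2\rfloor}\le\min(1/2,h^{-1/2}).$$

By (5), $s'$ is consistent with a typed answer only if $w(Y_i+d_i)=1$. By Lemma 2(b), it survives all of them with probability at most
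$$\prod_i\big(r_{\ell(i)}+(1-r_{\ell(i)})\pi_h\big).$$
Since $\pi_h\le1/2$, this is at most $2^{-cn}$ for some constant $c>0$.

Choose a constant $\sigma>0$ so small that at most $2^{cn/2}$ databases have $h\le\sigma n$. With probability $1-o(1)$ none of these survives. For $h>\sigma n$ we have $\pi_h=O(n^{-1/2})$, and the product is at most $2^{-(1+\gamma')n+O(\sqrt n)}$. A union bound over $2^n$ databases completes the argument.

(b) We may assume that the adversary is deterministic and makes exactly $m=\lfloor(1-\gamma)n/C\rfloor$ queries. Call a transcript $(z_1,\dots,z_m)$ *typical* if all its entries are safe and $\prod_i\rho(z_i)\ge2^{-(1-\gamma/2)n}$.

By (2), $\sum_z\rho(z)=2N$, so there are at most $(2N)^m2^{(1-\gamma/2)n}$ typical transcripts. By (5), each has probability at most $(2N)^{-m}$ under any database. Each leads to a single guess. The probability of a typical transcript together with a correct guess is therefore at most $2^{-\gamma n/2}$.

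It remains to show that the transcript is usually typical. Write $M_i=\lceil V_i\rceil$ with $V_i$ uniform in $(0,N]$, and put $T_i=\ln(N/V_i)$. The $T_i$ are independent copies of $T$. Since $m\le K$, Lemma 1(b) shows that with probability $1-o(1)$ the following hold for all $i$: the sum $z_i=x_i+Y_i$ is exact, $Y_i$ and $z_i$ are safe, and $V_i\ge N/K^{3/2}$.

In that case $\big||Y_i|-\lambda T_i\big|\le1/4+\lambda/V_i\le2$, so no power of two separates $|Y_i|$ from $\lambda T_i$. Then (3) and (4) give $\rho(z_i)\ge e^{-(K+2)/\lambda}r(T_i)$. By the law of large numbers, with probability $1-o(1)$,
$$\sum_i\log_2\frac1{\rho(z_i)}\le(C+o(1))m\le(1-\gamma/2)n.\qquad\square$$

## 4 Efficient Passive Attacks

The decoder in Theorem 1(a) searches through all databases. We describe two situations in which the search can be avoided.

### 4.1 Scales of the form $3\cdot2^k$

For these scales, the last bit of an answer can certify that the multiplication by $\lambda$ was exact. Call an answer $z$ *marked* if it is safe, $\mathrm{sig}(z)$ is odd, and
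$$\mathrm{sig}(z)>\tfrac34N+K/\mathrm{ulp}(z).$$
This condition can be checked from $z$ alone.

**Lemma 3.** *Let $\lambda=3\cdot2^k$, let $L$ be any float, and let $x\in\{0,\dots,K\}$. If $z=x\oplus(\lambda\otimes L)$ is marked and $u=\mathrm{ulp}(z)$, then $x/u\equiv z/u\pmod3$.*

*Proof.* By Lemma 1(a), $y=\lambda\otimes L$ equals $z-x$ and has ulp $u$. Since $u\le1/2$, the integer $x/u$ is even. Thus $\mathrm{sig}(y)$ is odd and exceeds $3N/4$.

Let $g=\mathrm{sig}(L)$, so that $3N/2\le3g<3N$. If $3g\ge2N$, then $\mathrm{sig}(y)$ is obtained by rounding $3g/4$ and is at most $3N/4$, a contradiction. Hence it is obtained by rounding $3g/2$. An odd $g$ would give a tie and an even significand. So $g$ is even, and $\mathrm{sig}(y)=3g/2$ is divisible by 3. □

As $1/u$ is a power of two, a marked answer reveals $x\bmod3$. The lemma is not asymptotic and assumes nothing about the distribution of $L$. In particular, it applies to doubles, to any logarithm routine, and to scaled Gaussian noise.

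**Theorem 2.** *Assume (1), and let $\lambda=3\cdot2^k$ and $W\ge2$. A polynomial-time algorithm recovers every $s$, with probability $1-o(1)$, from the answers to $10n$ independent $W$-random queries.*

*Proof.* The algorithm solves the linear system over $\mathbb F_3$ supplied by the marked answers. We show that it has rank $n$.

Let $L=\mathrm{RN}(\ln(N/M))$. Direct evaluation gives
$$\sum_{\ell=-5}^2\big(e^{-2^\ell}-e^{-(4/3)2^\ell}\big)=0.4044\ldots$$
We can therefore fix compact intervals $J_\ell\subset(2^\ell,\frac432^\ell)$ with $\sum_\ell\Pr[T\in J_\ell]>0.404$. Apply Lemma 2(a) at scale $2^k$. With probability at least $0.101-o(1)$, the float $L$ lies in some $J_\ell$ and $\mathrm{sig}(L)\equiv2\pmod4$.

On this event $\mathrm{sig}(Y)=\frac32\mathrm{sig}(L)$ is odd and lies in $(3N/4,N)$, at distance $\Omega(N)$ from both ends. Also $\mathrm{ulp}(Y)=\Theta(\lambda/N)$, so $K/\mathrm{ulp}(Y)=o(N)$. The answer is therefore marked whatever the query is. Since the event depends only on the noise, with probability $1-o(1)$ the system contains at least $1.005n$ equations whose coefficient vectors are independent and $W$-random.

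We finish with Odlyzko's subspace bound [Odl88]. On a subspace of $\mathbb F_3^n$ of codimension $c$, some $n-c$ coordinates determine the rest. A weight takes any given residue with probability at most $\lceil W/3\rceil/W\le1/2$. So the subspace contains a random query with probability at most $2^{-c}$.

The expected number of queries that fail to raise the rank before it reaches $n$ is thus at most $\sum_{c\ge1}1/(2^c-1)<2$. By Markov's inequality, $1.005n$ queries reach rank $n$ with probability $1-O(1/n)$. □

### 4.2 Scales of the form $2^k$

Here the eavesdropper can wait for unusually small noise. Near zero the support is so sparse that one answer can exclude every wrong candidate.

In this subsection a call to the curator's logarithm routine counts as one step. Since the sampler is monotone in $M$, binary search then computes $w(y)$ in polynomial time.

**Theorem 3.** *Assume (1), and let $\lambda$ be a power of two and $W\ge2$. An algorithm running in time polynomial in $n$ and $W$ recovers every $s$, with probability $1-o(1)$, from the answers to $O(n^2W)$ independent $W$-random queries.*

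*Proof.* For each safe answer, test all $K+1$ candidates using (5). Whenever just one remains, record a linear equation. We exhibit an event of probability $\Omega(1/K)$, depending only on $M$, on which this happens. Then $O(nK)$ answers supply $2n$ independent random equations with probability $1-o(1)$, and the rank argument of Theorem 2 applies.

Let $\tau$ be the power of two in $(\frac1{200K},\frac1{100K}]$. The values of $M$ with $\ln(N/M)\in[1.25\tau,1.75\tau]$ form a block of $H=\Theta(N/K)$ consecutive integers. For such $M$ and any integer $|d|\le K$, the float $|Y|+d$ is safe and has ulp $u=2\lambda\tau/N$.

Fix $d\ne0$ and suppose that $w(|Y|+d)=1$. Then some integer $M'\le N$ satisfies $|\ln(Me^{-d/\lambda}/M')|\le u/\lambda$, and so $|Me^{-d/\lambda}-M'|\le3\tau$. It follows that
$$\|M\alpha\|\le3\tau,\qquad\text{where}\quad\alpha\triangleq|1-e^{-d/\lambda}|\in[1/(2\lambda),\,2K/\lambda].$$

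By (1), eventually $\alpha\le\tau$ and $H\alpha\ge2$. As $M$ ranges over the block, the progression $M\alpha$ comes within $3\tau$ of at most $H\alpha+2\le2H\alpha$ integers. At most $6\tau/\alpha+1\le7\tau/\alpha$ of its terms are that close to any one integer. So at most $14\tau H$ values of $M$ satisfy the displayed condition.

Summing over the $2K$ choices of $d$ excludes at most $0.28H$ values. The remaining values of $M$ form the required event. □

## 5 Lower Bound

We now show that the linear dependence on $W$ in Theorem 3 is necessary for large $\lambda$. Throughout this section $\lambda$ is a power of two.

The idea is as follows. Informally, $x$ is consistent with a positive answer $z$ when $G(z)e^{x/\lambda}$ is close to an integer. For large $\lambda$, this number is approximately $G(z)+\theta x$ modulo 1, where $\theta$ is the fractional part of $G(z)/\lambda$. Each answer thus reveals a noisy value of $\langle\theta q,s\rangle$ modulo 1, for a fresh public multiplier $\theta$. This resembles an LWE sample.

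A hardness proof has to go in the opposite direction. Starting from LWE samples, it must produce uniform integer queries and floating-point answers with the correct holes, without knowing the query values.

### 5.1 Learning with errors

Here *efficient* means computable by randomized circuits of size polynomial in $n$, and *negligible* means $n^{-\omega(1)}$.

**Assumption 1** (LWE with a binary secret). *For every constant $c$ there are a modulus $Q$ with $n^c\le Q\le n^{O(1)}$ and an integer error distribution $\chi$ with the following properties. A sample $\xi\leftarrow\chi$ satisfies $|\xi|\le Q/n^c$ except with negligible probability. For uniform $s\in\{0,1\}^n$, efficient algorithms have negligible advantage in distinguishing between:*

- *the **LWE oracle**, which returns independent pairs $(a,\langle a,s\rangle+\xi\bmod Q)$ with $a$ uniform in $\mathbb Z_Q^n$;*
- *the **uniform oracle**, which returns independent uniform pairs in $\mathbb Z_Q^n\times\mathbb Z_Q$.*

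Hardness for binary secrets follows from hardness of standard LWE with polynomial modulus [BLP+13, Mic18]. That problem is supported by reductions from worst-case lattice problems with polynomial approximation factors [Reg09].

The assumption remains true if the distinguisher is also given one prescribed bit $s_j$. To see this, apply it in dimension $n-1$ with constant $c+1$. Choose $s_j$, and for each sample insert a uniform coordinate $a_j$ and add $a_js_j$ to the last entry. We use the assumption in this form.

### 5.2 Simulating the mechanism

Let $\mathcal Q$ be a distribution on nonnegative integer vectors whose entries sum to at most $K$. A *hint source* for $\mathcal Q$ is an efficient procedure that calls an oracle from Assumption 1 and returns a triple $(\theta,q,\beta)$, using fresh samples and coins each time. We require the following.

1. With either oracle and every $s$, the number $\theta$ is uniform in $[0,1)$, and $q\sim\mathcal Q$ is independent of $\theta$.
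2. With the uniform oracle, $\beta$ is uniform in $[0,1)$ and independent of $(\theta,q)$.
3. With the LWE oracle and every $s$, we have $\|\beta-\theta\langle q,s\rangle\|\le\eta(\theta)$ except with negligible probability.

The *accuracy* $\eta$ must be efficiently computable. We write $\bar\eta=\int_0^1\eta(\theta)\,d\theta$.

We describe the procedures below over the reals. Their comparisons either involve fixed thresholds for floats, which can be built into the circuit, or compare a continuous random variable of density $2^{n^{O(1)}}$ with one of $2^{n^{O(1)}}$ thresholds. Carrying polynomially many bits therefore changes the output distributions negligibly. Every rejection loop accepts with inverse-polynomial probability, so it can be cut off after polynomially many rounds with negligible error.

**Lemma 4.** *Assume (1) and Assumption 1, and let $\mathcal Q$ have a hint source of accuracy $\eta$. Let $m\le n^{O(1)}$, and let $\delta\ge n^{-O(1)}$ satisfy*
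$$\max(1/K,\ NK^2/\lambda^2)\le\delta\le1/10.$$
*For uniform $s$, any index $j$, and independent $q_i\sim\mathcal Q$, every efficient algorithm distinguishes*
$$\big(s_j,\ (q_i,\ \langle q_i,s\rangle\oplus Y_i)_{i\le m}\big)\qquad\text{from}\qquad\big(s_j,\ (q_i,\ Y_i^\circ)_{i\le m}\big) \tag{6}$$
*with advantage at most $O\big(m(\bar\eta+\delta)\log(1/\delta)\big)$ plus a negligible term.*

*Proof.* We construct a simulator that proposes smooth noise and uses a hint to decide whether the proposal falls in a hole. With the uniform oracle its output is close to the second distribution in (6). With the LWE oracle it is close to the first. We may assume that $\delta$ is below a small absolute constant, since otherwise the bound is trivial.

Call a float $z$ *regular* if it is safe and $g\triangleq G(|z|)/N$ lies in $[\delta,1-\delta]$. By (3) and the inequality $t\ge1-e^{-t}$, a regular $z$ satisfies
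$$\rho(z)\ge g(1-g)\ge\delta/2. \tag{7}$$

Both $Y^\circ$ and $x\oplus Y$, for any $x\in\{0,\dots,K\}$, are regular with probability $1-O(\delta)$. Indeed, Lemma 1(b) gives safety, and $g$ is then within $O(K/\lambda)=O(\delta)$ of $V/N$ or $M/N$, respectively.

**The simulator.** Repeat the following *trial* until $m$ pairs have been output.

1. Obtain a hint $(\theta,q,\beta)$. Choose a uniform sign $S$ and a uniform $\nu\in\{0,\dots,N/\lambda-1\}$. Set
$$V=\lambda(\nu+\theta),\qquad z=S\cdot\mathrm{RN}(\lambda\ln(N/V)).$$
2. If $z$ is not regular, end the trial.
3. Let $\hat w\in\{0,1\}$ be the number of integers in $I(z)+S\beta$. Output $(q,z)$ with probability $\hat w\,\delta/(2\rho(z))$.

The last quantity is at most 1 by (7). Since $N/\lambda$ is an integer, $V$ is uniform in $[0,N)$. The proposal $z$ is therefore distributed as $Y^\circ$ and is independent of $q$.

**The uniform oracle.** Given $V$, $S$ and $q$, the shift $\beta$ is uniform, so $\hat w$ has mean $\rho(z)$. For regular $z$, a trial outputs $(q,z)$ with probability
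$$\tfrac\delta2\,\mathcal Q(q)\Pr[Y^\circ=z].$$
The outputs are independent copies of $(q,Y^\circ)$ conditioned on regularity. They are within statistical distance $O(m\delta)$ of the pairs on the right of (6).

**The LWE oracle, with ideal trials.** Fix $s$ and write $x=\langle q,s\rangle$. An *ideal trial* uses $w(z-x)$ in place of $\hat w$. By (2) and (5), for regular $z$ it outputs $(q,z)$ with probability
$$\mathcal Q(q)\cdot\frac{\rho(z)}{2N}\cdot\frac{w(z-x)\,\delta}{2\rho(z)}=\tfrac\delta2\,\mathcal Q(q)\Pr[x\oplus Y=z].$$
Thus an ideal trial produces an output with probability at least $\delta/4$. The first $m$ outputs are within statistical distance $O(m\delta)$ of the pairs on the left of (6).

**Comparing actual and ideal trials.** Let $z$ be regular. By (4), $I(z-x)=e^{Sx/\lambda}I(z)$. The interval $I(z)$ contains $V$ and is shorter than 1. So each of its endpoints $v$ satisfies $|v-V|<1$ and $v\le N$. Using $|e^t-1-t|\le t^2$ for $|t|\le1$, we obtain
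$$\big|e^{Sx/\lambda}v-v-Sx(\nu+\theta)\big|\le\frac K\lambda+\frac{NK^2}{\lambda^2}\le2\delta.$$

The number $Sx\nu$ is an integer. Suppose that the hint satisfies the inequality in property 3. Then, after a common integer shift, the endpoints of $I(z-x)$ are within $\eta(\theta)+2\delta$ of those of $I(z)+S\beta$.

Call a trial *borderline* if $z$ is regular and an endpoint of $I(z)+S\beta$ is within $\eta(\theta)+2\delta$ of an integer. For a regular trial that is not borderline and has an accurate hint, $\hat w=w(z-x)$. An actual and an ideal trial run on the same coins therefore differ with probability at most $B_s$ plus a negligible term, where
$$B_s\triangleq\mathbb E\Big[\mathbf 1_{\text{borderline}}\cdot\frac\delta{2\rho(z)}\Big].$$

**Borderline trials are rare.** The quantity $B_s$ is the acceptance probability of an efficient test that does not need $s$. By Assumption 1, its average over $s$ is negligibly close to its value $B$ under the uniform oracle. There $\beta$ is uniform, so
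$$B\le\frac\delta2\,\mathbb E\Big[4(\eta(\theta)+2\delta)\,\frac{\mathbf 1_{\text{regular}}}{\rho(z)}\Big].$$

Condition on $\theta$. Then $U=V/N$ is uniform on an arithmetic progression of $N/\lambda$ points with step $\lambda/N\le\delta$. Moreover, $|U-g|\le1/N\le\delta/2$. For regular $z$ this gives $U\in[\delta/2,1-\delta/2]$ and, by (7), $\rho(z)\ge U(1-U)/4$. Comparing the sum over the progression with an integral yields
$$\mathbb E\big[\mathbf 1_{\text{regular}}/\rho(z)\ \big|\ \theta\big]=O(\log(1/\delta)).$$
Hence $B=O\big(\delta(\bar\eta+\delta)\log(1/\delta)\big)$.

**Conclusion.** Run actual and ideal trials on the same coins until the ideal ones have produced $m$ outputs. For every $s$, the expected number of trials is at most $4m/\delta$. Whether a trial is run depends only on earlier trials. So the probability of any disagreement is at most $(4m/\delta)B_s$ plus a negligible term.

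Averaging over $s$ bounds this by $O\big(m(\bar\eta+\delta)\log(1/\delta)\big)$, again up to a negligible term. The simulator is efficient, so its outputs under the two oracles are indistinguishable even when accompanied by $s_j$. The triangle inequality proves the lemma. □

### 5.3 Random queries

To obtain a hint from a sample $(a,b)$, we look for uniform weights $q$ with $\theta q\approx a/Q$ modulo 1. The attainable accuracy depends on how evenly the multiples of $\theta$ are spread. Choosing it separately for each $\theta$ is what gives the optimal exponent of $W$.

**Theorem 4.** *Suppose that Assumption 1 holds. Let $W\ge2$, $p$ and $m$ be polynomially bounded in $n$, and let $K=nW$. Let $\lambda$ be a power of two satisfying (1) and $\lambda\ge K\sqrt{NW}$. For uniform $s$, any index $j$, and $W$-random queries, every efficient algorithm distinguishes the two distributions in (6) with advantage*
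$$O\Big(\frac{m\,n^2\log^3W}W\Big)+n^{-\omega(1)}.$$
*In particular, given $m=o(W/(n^2\log^3W))$ queries and their answers, it guesses $s_j$ with probability at most $1/2+o(1)$.*

*Proof.* We may assume $W\ge10$. Choose the constant in Assumption 1 so that $n^c\ge(n+1)W$. We construct a hint source and then bound its accuracy.

Draw a uniform $\theta\in[0,1)$. For a positive integer $R$, cut the circle $\mathbb R/\mathbb Z$ into $R$ equal half-open arcs. For an arc $A$, let $W_A$ count the $v\in\{0,\dots,W-1\}$ with $\theta v\in A$, and let $Q_A$ count the $v\in\mathbb Z_Q$ with $v/Q\in A$.

Take $R=R(\theta)$ to be the largest $R\le W$ for which every arc has $W_A\le(1+1/n)W/R$. Such an $R$ exists because $R=1$ qualifies. Since $Q/R\ge n+1$, every arc also has
$$Q_A\ge Q/R-1\ge\frac{Q/R}{1+1/n}.$$
For $v\in\mathbb Z_Q$ with $v/Q\in A$, define
$$f(v)\triangleq\frac{W_A}W\cdot\frac Q{Q_A}\le(1+1/n)^2.$$
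The average of $f$ over $\mathbb Z_Q$ is 1.

Draw samples $(a,b)$ from the oracle until one is kept, keeping each with probability $e^{-2}\prod_{\ell=1}^nf(a_\ell)\le1$. Each draw is kept with overall probability $e^{-2}$. In the kept sample the coordinates $a_\ell$ are independent, and $a_\ell/Q$ lies in $A$ with probability $W_A/W$.

Choose $q_\ell$ uniformly among those $v\in\{0,\dots,W-1\}$ for which $\theta v$ lies in the same arc as $a_\ell/Q$. For every $\theta$, the vector $q$ is then exactly uniform on $\{0,\dots,W-1\}^n$. This is property 1.

Set $\beta=(b+\upsilon)/Q$, with $\upsilon$ uniform in $[0,1)$. The selection of the sample did not look at $b$, so property 2 holds. For the same reason, with the LWE oracle the error $\xi$ of the kept sample still has distribution $\chi$. Since $\|a_\ell/Q-\theta q_\ell\|\le1/R$ and $s$ is binary, except with negligible probability
$$\|\beta-\theta\langle q,s\rangle\|\le\frac nR+\frac{|\xi|+1}Q\le\frac n{R(\theta)}+\frac2W\triangleq\eta(\theta).$$
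This is property 3.

It remains to bound $\bar\eta$. Let $D(\theta)\ge1/W$ be the discrepancy of the $W$ points $\theta v$: the supremum, over arcs, of the absolute difference between the fraction of points in the arc and its length. Every positive integer $R\le1/(nD(\theta))$ qualifies above, as does $R=1$. Therefore $1/R(\theta)\le2nD(\theta)$.

The Erdős–Turán inequality [KN74, Chapter 2, Theorem 2.5], combined with the formula for a geometric sum, gives
$$D(\theta)=O\Big(\frac1W+\sum_{h=1}^W\frac1h\min\Big(1,\frac1{W\|h\theta\|}\Big)\Big).$$
Each minimum has integral $O(W^{-1}\log W)$ over $\theta\in[0,1)$. Hence $\bar\eta=O(n^2W^{-1}\log^2W)$.

Now apply Lemma 4 with $\delta=1/W$, which is allowed because $\lambda\ge K\sqrt{NW}$. The last claim of the theorem follows because the pairs on the right of (6) are independent of $s_j$. □

The conditions are met, for example, when $K$ is a power of two, $N=K^8$ and $\lambda=K^6$. The precision is then $O(\log n)$, and Theorems 1, 3 and 4 all apply to the same mechanism.

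### 5.4 A repeated query

The basic step of Mironov's reconstruction repeats a query until only one of its $K+1$ possible values remains. Enumerating the values takes time exponential in $p$ when they have $\Omega(p)$ bits. The next theorem rules out a polynomial-time replacement.

**Theorem 5.** *Let $p\to\infty$ through multiples of 8, and put $K=2^{p/8}$ and $\lambda=K^6$.*

*(a) For every $x\in\{0,\dots,K\}$, with probability $1-o(1)$, no other value in this set is consistent with $O(p)$ independent answers $x\oplus Y_i$.*

*(b) Under Assumption 1, no algorithm of size polynomial in $p$ recovers every such $x$ with probability at least $2/3$, whatever polynomial number of answers it uses.*

*Proof.* Set $n=\lfloor\sqrt p\rfloor$, so that (1) holds.

(a) Apply Lemma 2 with $J=[1.1,1.9]$. Since $r\le2/e$, each answer excludes a given wrong value with probability bounded below by a positive constant. Take a union bound over the $K$ wrong values.

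(b) Suppose that an algorithm succeeds with $m\le n^{c-2}$ answers, and take $Q$ from Assumption 1 for this constant $c$. Let $\mathcal Q$ be concentrated on $q=(1,Q,\dots,Q^{n-1})$. For large $p$ its entries sum to at most $Q^n\le K$.

Given a sample $(a,b)$ and independent uniform $\upsilon,\upsilon'\in[0,1)$, set
$$\theta=\sum_{\ell=1}^na_\ell Q^{-\ell}+\upsilon'Q^{-n},\qquad\beta=(b+\upsilon)/Q.$$
Then $\theta$ is uniform, and $\|\theta Q^{\ell-1}-a_\ell/Q\|\le1/Q$ for each $\ell$. This is a hint source with constant accuracy $\eta=(n+2)n^{-c}$.

Since $NK^2/\lambda^2=K^{-2}$, Lemma 4 applies with $\delta=n^{-c}$. It bounds the distinguishing advantage by $O(n^{-1}\log n)$.

On the other hand, $x=\langle q,s\rangle$ satisfies $x\bmod Q=s_1$. Run the supposed algorithm and test whether its output modulo $Q$ equals $s_1$. The test passes with probability at least $2/3$ on the left of (6), and at most $1/2$ on the right. This is a contradiction. □

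Multiplying $x$ and $\lambda$ by a common power of two only rescales the answers. Theorem 5 therefore also applies to $\lambda=1$, with $x$ a multiple of $K^{-6}$ in $[0,K^{-5}]$.

## 6 Related Work

The consistency test, the density $r$, and the observation that multiplication by 3 leaves holes are due to Mironov [Mir12]. Jin et al. [JMRO22] extend floating-point attacks to Gaussian samplers. Haney et al. [HDH+22] exploit the precision of the final addition, and Susag and Hsu [SH26] analyze half-precision implementations by symbolic execution.

Fu and Wang [FW26] show that scaling a fixed-point sample confines it to a sparse set, such as the multiples of 3, and they test a floating-point variant experimentally. Lemma 3 is a floating-point relative of their observation. These works mainly concern distinguishing between known inputs. We are not aware of an earlier determination of the capacity of this side channel, or of a hardness reduction for exploiting it.

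Holohan and Braghin [HB21] propose computational cost as a defense. They combine several uniform variates in one noise sample and estimate the cost of a brute-force consistency test. In our setting the sampler is unchanged and each consistency test is easy. The difficulty lies in finding a consistent database.

Reconstruction from random subset counts originates with Dinur and Nissim [DN03], whose efficient attack tolerates arbitrary noise of magnitude $o(\sqrt n)$. Our attacks tolerate far larger noise, but only from a particular sampler.

Section 5 borrows several ideas from lattice cryptography. Hardness of detecting a hidden period in a one-dimensional distribution goes back to Regev [Reg04]. Its multidimensional version is continuous LWE [BRST21, GVV22]. Rejection sampling is used to reshape LWE-type samples in [BRST21, DKMR22].

The treatment of borderline trials follows the reduction to learning with rounding of Banerjee, Peikert and Rosen [BPR12]. The base-$Q$ packing in Theorem 5 is the dimension-modulus tradeoff of Brakerski et al. [BLP+13], and that theorem is close in spirit to the hardness of approximate common divisors [CS15]. What we add is the connection to the floating-point sampler, the simulation of its exact support, and an embedding into uniform integer queries that is tight in the exponent of $W$.

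## 7 Conclusions

In the model studied here, Mironov's attack does not need chosen queries. At power-of-two scales, random queries already extract information at the best possible rate. Whether that information can be read efficiently depends on the significand of the noise scale. A factor of 3 reduces the task to linear algebra, while a sufficiently large power of two, with sufficiently large weights, makes it as hard as LWE.

Several cases remain open. Theorem 4 linearizes the exponential and so needs $\lambda\ge K\sqrt{NW}$. It gives no bound for subset counts, where Theorems 1 and 3 place the number of answers needed by an efficient eavesdropper between $\Omega(n)$ and $O(n^2)$. We also do not classify scales other than $2^k$ and $3\cdot2^k$.
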